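\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\ve}{\epsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathcal N}
\newcommand{\DS}{\mathcal D_S}
\newcommand{\US}{\mathcal U_S}
\newcommand{\TT}{\mathcal T}
\newcommand{\ZZ}{\mathcal Z}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\title{Exact Averaging of ``Non-Singularly Perturbed'' Control Systems with Wave Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a control system in which a wave equation with a polynomial nonlinearity drives an ordinary differential equation at every point of a closed connected Riemannian manifold of dimension at least two. The control acts in an arbitrary nonempty open set. The initial data of the wave are smooth and are assumed not to cause a blow-up outside the domain of influence of the control. Suppose that the nonlinearity has odd degree $p$ (the linear wave equation is included, with $p=1$), and that the slow dynamics is uniformly Lipschitz in the slow variable and has growth $o(|y|^p)$ in the wave $y$. We prove that, for every value of the perturbation parameter, the slow trajectories are dense in the set of solutions of a differential inclusion in which the wave is a free control on the whole domain of influence. The reason is that controlled waves are dense in $L^q$ on this domain for all $q<p$. Unless the control set is dense, $o(|y|^p)$ cannot be replaced by $O(|y|^p)$, and for nonlinearities of positive even degree the conclusion fails even with bounded slow dynamics.
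\end{abstract}

\noindent\textbf{Keywords:} singular perturbations, averaging method, semilinear wave equation, optimal control

\noindent\textbf{AMS Subject Classification:} 93C20, 93C70, 35L71, 49J45, 34A60

\section{Introduction and the main results}

The subject of this paper is the system
\begin{align}
\ve^2\partial_t^2y&=\Delta y-f(y)+u, & &y(0)=y_0,\quad \partial_ty(0)=y_1, \label{fast}\\
\partial_tz&=g(y,z), & &z(0)=z_0, \label{slow}
\end{align}
posed on $Q=[0,T]\times M$. Here $\ve$ and $T$ are arbitrary positive numbers, $M$ is a smooth compact connected Riemannian manifold without boundary of dimension $d\ge2$, $y(t,x)\in\R$ and $z(t,x)\in\R^n$. The data $y_0,y_1$ are smooth, and $z_0\in L^1(M;\R^n)$. The control acts in a nonempty open set $\omega\subset M$. A pair $(u,y)$ of smooth functions on $Q$ is called \emph{admissible} if it satisfies (\ref{fast}) and the support of $u$ is a compact subset of $(0,T]\times\omega$. The \emph{domain of influence} of the control is
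\[
D:=\{(t,x)\in Q\ |\ t>\ve\dist(x,\omega)\}.
\]
We use the following assumptions.
\begin{itemize}
\item[(A1)] $f$ is a real polynomial. Either its degree is an odd number $p\ge3$, or its degree is at most one, in which case we put $p=1$.
\item[(A2)] $g:\R\times\R^n\to\R^n$ is continuous and Lipschitz in $z$ with a constant $L$ independent of $y$, and $g(y,0)=o(|y|^p)$ as $|y|\to\infty$.
\item[(A3)] The problem (\ref{fast}) with $u=0$ has a smooth solution $y^0$ in a neighborhood of $Q\setminus D$ in $Q$.
\end{itemize}
No sign is prescribed for the leading coefficient of $f$, and $p$ is not restricted in terms of $d$. Assumption (A3) is necessary for an admissible pair to exist. It holds automatically if $p=1$, and also if the leading coefficient is positive and either $d=2$ or $d=p=3$. By the finite speed of propagation, $y=y^0$ on $Q\setminus D$ for every admissible pair.

For small $\ve$, (\ref{fast})--(\ref{slow}) is a singularly perturbed system with the fast variable $y$ and the slow variable $z$. In finite dimensions, the averaging method describes the limits of the slow trajectories of such systems as $\ve\to0$ by means of a differential inclusion (see \cite{AG}, \cite{Gai}, \cite{Gra}). Gaitsgory and Shvartsman \cite{GS} found a class of systems, which they called \emph{non-singularly perturbed}, for which no passage to the limit is needed. Their fast subsystem is finite dimensional, linear and controllable, the controls are unbounded, and $g$ is bounded. For each fixed $\ve$, the slow trajectories are then dense among the solutions of the inclusion obtained by treating the fast state as a free control.

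The argument of \cite{GS} rests on two facts: the fast state can be moved anywhere in an arbitrarily short time, and the slow state hardly feels these transitions because $g$ is bounded. Neither fact is available here. Waves travel at a finite speed, outside $\omega$ the function $y$ must solve an equation containing no control at all, and $g$ may be unbounded. We show that averaging is nevertheless exact from the moment the control can first be felt, and we find the growth of $g$ at which this stops being true.

Put $V(z):=\overline{\rm co}\,g(\R,z)$ and consider the inclusion
\begin{equation}\label{DI}
\partial_tz\in V(z)\ \text{ a.e. in }D,\qquad \partial_tz=g(y^0,z)\ \text{ a.e. in }Q\setminus D,\qquad z(0)=z_0 .
\end{equation}
Let $\ZZ^{av}_T(\ve)$ be the set of its solutions in $W^{1,1}(0,T;L^1(M;\R^n))$, and let $\ZZ_T(\ve)$ be the set of solutions of (\ref{slow}) generated by admissible pairs. Clearly, $\ZZ_T(\ve)\subset\ZZ^{av}_T(\ve)$.

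\begin{theorem}\label{Th1}
Let {\rm(A1)--(A3)} be satisfied. Then
\begin{equation}\label{EQ}
{\rm cl}(\ZZ_T(\ve))={\rm cl}(\ZZ^{av}_T(\ve)),
\end{equation}
the closures being taken in $C([0,T];L^1(M;\R^n))$.
\end{theorem}

Theorem \ref{Th1} is derived from a statement about the wave equation alone. Let us call $Y\in C^\infty(Q)$ a \emph{reference trajectory} if $Y=y^0$ in a neighborhood of $Q\setminus D$. Such functions exist by (A3), and they remain reference trajectories after the addition of any smooth function with compact support in $D$. Thus, no equation is imposed on $Y$ inside $D$.

\begin{theorem}\label{Th2}
Let {\rm(A1)} and {\rm(A3)} be satisfied, and let $\Phi:\R\to[0,\infty)$ be continuous, with $\Phi(0)=0$ and $\Phi(\xi)=o(|\xi|^p)$ as $|\xi|\to\infty$. For any reference trajectory $Y$ and any $\delta>0$, there is an admissible pair $(u,y)$ such that
\[
\max_{t\in[0,T]}\int_M\Phi\big(y(t,x)-Y(t,x)\big)\,dx<\delta .
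\]
If $p\ge3$, the pair can be chosen so that, in addition, $\max_{t\in[0,T]}\|\partial_t(y-Y)(t)\|_{H^{-1}(M)}<\delta$.
\end{theorem}

Both theorems are proved in Section 2. Theorem \ref{Th2} implies that the restrictions of the controlled waves to $D$ are dense in $L^q(D)$ for $0<q<p$. For instance, taking for $M$ a large flat torus and $y^0=0$, we see that the smooth solutions of $\partial_t^2y-\Delta y\pm y^3=0$ are dense in $L^2$ on every bounded open subset of $\R^{1+d}$, $d\ge2$. The next statement shows that the growth and parity conditions are sharp.

\begin{proposition}\label{Pr}
Let $\overline\omega\ne M$ and let {\rm(A3)} be satisfied.

{\rm(i)} Under {\rm(A1)}, the equality (\ref{EQ}) fails for $g(y,z)=(y,f(y))$, which has growth $O(|y|^p)$, and the conclusion of Theorem \ref{Th2} fails for $\Phi(\xi)=|\xi|^p$.

{\rm(ii)} If $f$ is a polynomial of even degree $p\ge2$, then (\ref{EQ}) fails for $g(y,z)=\arctan y$.
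\end{proposition}

\begin{proof}
Take a nonempty open set $O\subset D\cap\big((0,T)\times(M\setminus\overline\omega)\big)$ and put $\Box_\ve=\ve^2\partial_t^2-\Delta$.

(i) Every $z=(z^1,z^2)\in{\rm cl}(\ZZ_T(\ve))$ satisfies $\Box_\ve\partial_tz^1+\partial_tz^2=0$ in $O$ in the sense of distributions. Choose a reference trajectory $Y$ for which $\Box_\ve Y+f(Y)$ does not vanish identically in $O$. The solution of (\ref{slow}) with $y=Y$ belongs to $\ZZ_T^{av}(\ve)$ and violates this relation. Also, $Y$ is not a limit of controlled waves in $L^p(Q)$, since the equation in $O$ passes to such limits.

(ii) Fix a nonzero $\varphi\in C_c^\infty(O)$. Either $f(\xi)$ or $-f(\xi)$ is bounded below by $c|\xi|^p-C$ with $c>0$. Testing (\ref{fast}) against $\varphi^4$, we obtain
\[
c\int|y|^p\varphi^4\le C+\int|y|\,|\Box_\ve(\varphi^4)|\le C+C\Big(\int y^2\varphi^4\Big)^{1/2}.
\]
Hence $\int|y|^p\varphi^4$ is bounded uniformly over all admissible pairs. By Chebyshev's inequality, there is $c'<\pi/2$ such that $\int\varphi^4\partial_tz\le c'\int\varphi^4$ for all $z\in\ZZ_T(\ve)$, and this persists in the closure. However, (\ref{DI}) has a solution with $\partial_tz=\pi/2$ in $D$.
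\end{proof}

REMARK I. The global control results for the semilinear wave equation that are known to us concern the state at the final time. They treat nonlinearities of almost linear growth \cite{Zua}, or subcritical nonlinearities with a sign condition, under geometric hypotheses such as that of \cite{BLR} and in a time depending on the size of the data \cite{DLZ}, \cite{JL} (see \cite{CKX} for a recent discussion). Theorem \ref{Th2} concerns the entire trajectory and needs no condition on $\omega$, but its topology is weaker than that of the energy. It gives neither exact controllability nor a bound on the control, and we do not treat manifolds with boundary. The condition $d\ge2$ cannot be dropped. If $d=1$ and $f=0$, the values of $y$ at the vertices of small characteristic rectangles lying outside the control region obey a linear identity, which survives convergence almost everywhere.

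REMARK II. The proof combines several known ideas. Creating new control directions out of a nonlinearity of odd degree goes back to \cite{JK}, and such saturation arguments were brought to partial differential equations in \cite{AS}. Mean effects of fast oscillations launched from the control region have recently been used for the cubic Schr\"odinger equation on the circle \cite{NX} and for the Navier--Stokes equations \cite{LLWZ}. Nonlinear interactions of waves serve as artificial sources in \cite{KLU}. Our expansions are those of diffractive geometric optics \cite{Hun}, \cite{JMR}, \cite{Dum}, and they are justified as in \cite{Gues}. High and sparse peaks play the same role as the fast transitions in \cite{GS} and the intermittency in \cite{BV}. For $p=1$ we use the independence of a function and its derivatives in $L^q$, $q<1$, discovered by Douady and Peetre \cite{Pee}. To the best of our knowledge, Theorems \ref{Th1} and \ref{Th2} are new even for $f=0$.

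\medskip
We turn to the consequences for optimal control. Let $G$ be a continuous real function on $L^1(M;\R^n)$. Denote by $G^*_\ve$ the infimum of $G(z(T))$ over $z\in\ZZ_T(\ve)$. Denote by $G^{free}_\ve$ the infimum of $G(z(T))$ over the solutions of (\ref{slow}) alone, in which $y$ is any bounded measurable function equal to $y^0$ outside $D$. The second problem contains no partial differential equation in $D$.

\begin{corollary}
Under {\rm(A1)--(A3)}, $G^*_\ve=G^{free}_\ve$.
\end{corollary}

\begin{proof}
The set of trajectories of the second problem lies between $\ZZ_T(\ve)$ and $\ZZ_T^{av}(\ve)$. By (\ref{EQ}), the three sets have the same closure.
\end{proof}

\begin{corollary}
Let {\rm(A1)} and {\rm(A3)} be satisfied with $p\ge3$, and put $T_*=\ve\max_{x\in M}\dist(x,\omega)$. The final states $(y(T),\partial_ty(T))$ of the admissible pairs are dense in $L^2(M)\times H^{-1}(M)$ if $T>T_*$, and they are not dense if $T<T_*$.
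\end{corollary}

\begin{proof}
If $T>T_*$, then $\{T\}\times M\subset D$, so a reference trajectory can have any smooth final state. Apply Theorem \ref{Th2} with $\Phi(\xi)=\xi^2$. If $T<T_*$, then $y(T)=y^0(T)$ on a fixed nonempty open set.
\end{proof}

For $f=0$ the corresponding threshold is $2T_*$ (see \cite{LL}). In this topology, therefore, the nonlinearity halves the control time.

\section{Proof of the Main Results}

After a change of the time scale we may assume that $\ve=1$. We write $\Box=\partial_t^2-\Delta$ and $\N(y)=\Box y+f(y)$.

The plan is as follows. A reference trajectory solves the equation up to the source $\N(Y)$, which has to be cancelled. For $p\ge3$, we send from $\omega$ a beam made of high and sparse peaks. The beam is small in the sense of Theorem \ref{Th2}, but the mean value of its $p$th power is not small and acts as a source. Diffraction allows us to prescribe how this source varies along the beam. For $p=1$, diffraction is used instead to make the beam close to a prescribed function away from its peaks. Since beams may focus, we advance in time by steps of a fixed length and treat what is left of the earlier beams as a new source.

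Let $\Phi$ be as in Theorem \ref{Th2}. For every $\lambda>0$ there is $C_\lambda>0$ such that
\[
\Phi(\xi)^{1/p}\le\min\{\lambda+C_\lambda|\xi|,\ C_\lambda+\lambda|\xi|\}.
\]
Denote the infimum of the right-hand side over $\lambda$ by $\kappa(|\xi|)$. The function $\kappa$ is continuous, concave and nondecreasing on $[0,\infty)$, $\kappa(0)=0$, $\kappa(\xi)=o(\xi)$ at infinity, and $\Phi(\xi)\le\kappa(|\xi|)^p$. In particular,
\begin{equation}\label{kappa}
\kappa(\xi+\xi')\le\kappa(\xi)+\kappa(\xi'),\qquad \kappa(c\xi)\le c\,\kappa(\xi)\ \text{ for }c\ge1 .
\end{equation}

The role of the associated system of the averaging method is played by the equation
\begin{equation}\label{assoc}
\partial_\rho\partial_\theta W=\partial_\eta^2W,\qquad \rho\in\R,\quad(\theta,\eta)\in(\R/2\pi\mathbb Z)^2 .
\end{equation}
Here $\theta$ is the phase, $\eta$ is a variable across the beam, and $\rho$ is a variable along it. A \emph{profile} is a real solution of (\ref{assoc}) of the form
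\[
W=\sum_{k\ne0,\ l}c_{kl}\,e^{i(k\theta+l\eta+l^2\rho/k)},
\]
the sum being taken over finitely many pairs of integers. The mean value with respect to $(\theta,\eta)$ is denoted by $\av{\cdot}$. The next lemma takes the place of the fast controllability used in \cite{GS}.

\begin{lemma}\label{Lprofile}
Let $I$ be a compact interval.

{\rm(i)} Let $p\ge3$ be odd, $\alpha\in\R$, and let $\beta>0$ be rational. There are profiles $W_\nu$ such that, as $\nu\to\infty$,
\[
\av{W_\nu^j}\to0\quad(1\le j<p),\qquad \av{W_\nu^p}\to\cos(\beta\rho+\alpha)\qquad\text{in }C^\infty(I),
\]
and $\av{\kappa(|W_\nu|)^p}\to0$ uniformly on $I$.

{\rm(ii)} For every integer $m\ge0$, there are profiles $W_\nu$ such that $\av{\kappa(|W_\nu-\rho^m|)}\to0$ uniformly on $I$.
\end{lemma}

We postpone the proof until the end of the section.

Fix a reference trajectory $Y$. Since $\N(Y)$ has compact support in $D$, there are a nonempty finite set $\omega_0\subset\omega$ and a number $\sigma>0$ such that
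\[
\supp\N(Y)\subset\Omega:=\{(t,x)\in\R\times M\ |\ t>\sigma+\dist(x,\omega_0)\}.
\]
The set $\Omega$ is open, and together with a point $(t,x)$ it contains all points $(t',x')$ with $t'-t\ge\dist(x,x')$. For $0<S\le T$, put $Q_S=[0,S]\times M$. Let $\DS$ be the space of smooth functions on $Q_S$ with support in $\Omega$, and let $\US$ be the subspace of those with support in $\Omega\cap(\R\times\omega)$. Set
\[
[e]_S:=\max_{t\in[0,S]}\big\|\kappa(|e(t)|)\big\|_{L^p(M)}+\max_{t\in[0,S]}\|\partial_te(t)\|_{H^{-1}(M)},
\]
where the second term is omitted if $p=1$. By (\ref{kappa}), $[\,\cdot\,]_S$ is subadditive. Also, $[e]_S\to0$ as $e\to0$ in $C^1(Q_S)$.

We use two standard properties of the Cauchy problem on $Q_S$ for equations $\Box y+F(t,x,y)=0$, where $F$ is a polynomial in $y$ of degree at most $p$ with smooth coefficients. They follow from the finite speed of propagation and the energy estimates (see, e.g., \cite[Chapter 6]{Hor}).
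\begin{itemize}
\item[(P1)] If two such equations coincide for $(t,x)$ outside a compact subset of $\Omega$, then the difference of their smooth solutions with the same initial data belongs to $\DS$.
\item[(P2)] If such an equation has a smooth solution on $Q_S$, then so does every equation with sufficiently close coefficients, for the same initial data. The solution depends continuously on the coefficients in the topology of $C^\infty(Q_S)$.
\end{itemize}

We say that $R\in\DS$ is \emph{removable} if, for \emph{every} $y\in C^\infty(Q_S)$ and every $\delta>0$, there is $e\in\DS$ such that
\begin{equation}\label{removable}
[e]_S<\delta,\qquad \N(y+e)-\N(y)+R\in\US .
\end{equation}

\begin{lemma}\label{Lclosed}
Elements of $\US$ are removable, and so are finite sums of removable functions. If $R\in\DS$ is a limit of removable functions in $C^\infty(Q_S)$, then $R$ is removable.
\end{lemma}

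\begin{proof}
For $R\in\US$ take $e=0$. For a sum, remove the first term at $y$, then the second term at $y+e$, and so on. Now let $R_\nu\to R$, with $R_\nu$ removable. By (P1) and (P2), for large $\nu$ there is $e_\nu\in\DS$ such that $\N(y+e_\nu)=\N(y)-(R-R_\nu)$, and $e_\nu\to0$ in $C^\infty(Q_S)$. Fix $\nu$ with $[e_\nu]_S<\delta/2$ and remove $R_\nu$ at $y+e_\nu$ with accuracy $\delta/2$.
\end{proof}

Let us describe the beams. Let $(r,\vartheta)$, $\vartheta=(\vartheta_1,\dots,\vartheta_{d-1})$, be geodesic polar coordinates centered at a point $o\in M$. Take $0<r_0<r_1<r_2$, where $r_2$ is less than the distance from $o$ to its cut point in the direction $\vartheta=0$. Put $s=t-r$. For a sufficiently small open ball $B\subset\R^d$ centered at a point $(s_0,0)$, the functions $(s,r,\vartheta)$ are coordinates near the set
\[
\TT=\{(s,\vartheta)\in\overline B,\ r_0\le r\le r_2\}\subset\R\times M .
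\]
We write $\TT^-=\TT\cap\{r\le r_1\}$ and $\TT^+=\{(s,\vartheta)\in B,\ r_1<r<r_2\}$. The set $\TT$ is called an \emph{$S$-tube} if
\begin{equation}\label{tube}
\TT\subset\Omega,\qquad \TT^-\subset\R\times\omega,\qquad t>S\ \text{ on }\ \TT\cap\{r=r_2\}.
\end{equation}

Let $J(r,\vartheta)$ be the density of the Riemannian volume, and let $\Delta_r$ be the Laplacian of the geodesic sphere of radius $r$. In the coordinates $(s,r,\vartheta)$,
\[
\Box=2J^{-1/2}\partial_rJ^{1/2}\partial_s-J^{-1}\partial_rJ\partial_r-\Delta_r .
\]
For a function $U(t,x,\theta,\eta)$ that is $2\pi$-periodic in $\theta$ and $\eta$ and does not depend on them outside $\TT$, let $U^h(t,x)$ be the result of the substitution $\theta=s/h^2$, $\eta=\vartheta_1/h$. Then
\begin{equation}\label{boxh}
\Box(U^h)=\big(h^{-2}\Lambda_0U+h^{-1}\Lambda_1U+\Box U\big)^h,
\end{equation}
where $\Box$ on the right acts in $(t,x)$ only, and
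\[
\Lambda_0=2J^{-1/2}\partial_rJ^{1/2}\partial_\theta-|\nabla\vartheta_1|^2\partial_\eta^2,\qquad
\Lambda_1=-(2\nabla\vartheta_1\cdot\nabla+\Delta\vartheta_1)\,\partial_\eta .
\]
Define
\[
\rho(r,\vartheta)=\frac12\int_{r_0}^r|\nabla\vartheta_1|^2(r',\vartheta)\,dr',\qquad I=[0,\max_\TT\rho].
\]
Since $\partial_r\rho>0$, the functions $(s,\rho,\vartheta)$ are also coordinates on $\TT$. (This is where the condition $d\ge2$ is used.) Fix a smooth function $\chi(r)$ that vanishes near $r_0$ and equals $1$ for $r\ge r_1$. For $a\in C_c^\infty(B)$, put
\begin{equation}\label{A}
A=\chi(r)J^{-1/2}a(s,\vartheta).
\end{equation}
By (\ref{tube}), the extension of $A$ by zero belongs to $\DS$. If $W$ is a profile, then (\ref{assoc}) gives
\begin{equation}\label{kernel}
\Lambda_0\big(AW(\rho,\theta,\eta)\big)=0\quad\text{outside }\TT^- .
\end{equation}
Finally, if $\Psi(t,x,\theta,\eta)$ is continuous, periodic in $(\theta,\eta)$ and zero for $(t,x)\notin\supp A$, then
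\begin{equation}\label{equi}
\int_M\Psi^h\,dx\to\int_M\av\Psi\,dx\quad\text{as }h\to0,\ \text{ uniformly in }t\in[0,S].
\end{equation}
For a single nonconstant harmonic with a smooth coefficient, this follows by integration by parts in $r$ or in $\vartheta_1$ at fixed $t$. The general case follows by uniform approximation.

\begin{lemma}\label{Lwkb}
Let $\TT$ be an $S$-tube, $A$ be as in (\ref{A}), $W$ be a profile, and $\bar y\in C^\infty(Q_S)$. Put $U_*=AW(\rho,\theta,\eta)$. For all sufficiently small $h>0$ there is $e_h\in\DS$ such that
\begin{equation}\label{wkb1}
\N(\bar y+e_h)-\Box\bar y-\av{f(\bar y+U_*)}\in\US ,
\end{equation}
\begin{equation}\label{wkb2}
\lim_{h\to0}\max_{Q_S}|e_h-U_*^h|=0,\qquad
\limsup_{h\to0}\max_{t\in[0,S]}\|\partial_te_h\|_{H^{-1}}\le C\max_{\rho\in I}\av{W^2}^{1/2},
\end{equation}
where $C$ depends only on $\TT$ and $A$.
\end{lemma}

\begin{proof}
Put $F=\Box\bar y+\av{f(\bar y+U_*)}$ and $\TT_a=\TT\cap\{(s,\vartheta)\in\supp a\}$. Call a function \emph{oscillating} if it is a real trigonometric polynomial in $(\theta,\eta)$ with zero mean whose coefficients are smooth on $Q_S$ and supported in $\TT_a$.

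(a) \emph{Formal solution.} We construct functions $U_j=\bar U_j+U_j^*$, where $\bar U_0=\bar y$, $U_0^*=U_*$, and, for $j\ge1$, $\bar U_j\in\DS$ and $U_j^*$ is oscillating. Let $f_j$ be the coefficient of $h^j$ in $f(\sum_ih^iU_i)-F$. By (\ref{boxh}), the formal expansion of $\N(\sum_ih^iU_i^h)-F$ is $\sum_{j\ge-2}h^jE_j^h$, where
\[
E_j=\Lambda_0U^*_{j+2}+\Lambda_1U^*_{j+1}+\Box U_j+f_j
\]
and the terms with negative indices are absent. We will ensure that each $E_j$ has zero mean and vanishes outside $\TT^-$. Note that $\av{E_j}=\Box\bar U_j+\av{f_j}$ depends only on $U_0,\dots,U_j$. The function $E_{-2}$ vanishes outside $\TT^-$ by (\ref{kernel}), and $\av{E_0}=0$ by the choice of $F$.

Suppose that $j\ge1$, that $U_0,\dots,U_{j-1}$ have been found, and that $\av{E_i}=0$ for $i<j$. Then $\Gamma=E_{j-2}-\Lambda_0U_j^*$ is already known. It has zero mean and does not depend on $(\theta,\eta)$ outside $\TT_a$, so it is oscillating. We solve $\Lambda_0w=-\Gamma$ on $\TT\cap Q_S$ separately for each harmonic $e^{i(k\theta+l\eta)}$ of $\Gamma$. If $k\ne0$, this is a linear ordinary differential equation in $r$, which we solve with zero value at $r=r_0$. The integration goes forward in time and thus uses only points of $Q_S$. If $k=0$, then $l\ne0$, and we divide by $l^2|\nabla\vartheta_1|^2$. Put $U_j^*=\chi w$. This function is oscillating, and $E_{j-2}$ vanishes outside $\TT^-$.

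Next, $f_j=f'(U_0)U_j+\tilde f_j$, where $\tilde f_j$ is a polynomial in $U_0,\dots,U_{j-1}$, each monomial of which contains some $U_i$ with $i\ge1$. So the condition $\av{E_j}=0$ is the linear wave equation
\[
\Box\bar U_j+\av{f'(U_0)}\bar U_j=-\av{f'(U_0)U_j^*+\tilde f_j}
\]
with the right-hand side in $\DS$. Its solution with zero initial data belongs to $\DS$. This completes the induction.

(b) \emph{Exact solution.} Fix an integer $m>d/2$, put $N=4m+2$, and let $y_h=\sum_{j=0}^Nh^jU_j^h$. Then
\[
\N(y_h)-F=u_h+h^{N-1}R_h,\qquad u_h:=\sum_{j=-2}^{N-2}h^jE_j^h\in\US,\quad R_h\in\DS,
\]
and the derivatives of order $j\ge0$ of $y_h$ and $R_h$ are $O(h^{-2j})$. Let $\zeta$ be the local smooth solution of
\[
\Box\zeta+f(y_h+\zeta)-f(y_h)=-h^{N-1}R_h
\]
with zero initial data. We use the norm $\|v\|_h=\|(1-h^4\Delta)^{m/2}v\|_{L^2(M)}$, which is equivalent to $\sum_{j\le m}h^{2j}\|v\|_{H^j}$ uniformly in $h\le1$. In this norm $R_h$ is uniformly bounded, and so are the operators of multiplication by the functions $f^{(i)}(y_h)$. Since $H^m$ is an algebra, $\|v_1v_2\|_h\le Ch^{-4m}\|v_1\|_h\|v_2\|_h$. Therefore, as long as $\|\zeta\|_h\le h^{4m}$, we have $\|f(y_h+\zeta)-f(y_h)\|_h\le C\|\zeta\|_h$. The operator defining the norm commutes with $\Box$, so Duhamel's formula gives
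\[
\|\zeta(t)\|_h+\|\partial_t\zeta(t)\|_h\le C\int_0^t\big(\|\zeta(t')\|_h+h^{4m+1}\big)\,dt' .
\]
By Gronwall's lemma, the left-hand side is $O(h^{4m+1})$. For small $h$, the bound $\|\zeta\|_h\le h^{4m}$ is thus never attained, and $\zeta$ and $\partial_t\zeta$ are $O(h^{2m+1})$ in $H^m\subset L^\infty$. A smooth solution can be continued while it stays bounded. Hence $\zeta$ is smooth on $Q_S$, and $\zeta\in\DS$ by (P1). The function $e_h=y_h-\bar y+\zeta$ belongs to $\DS$ and satisfies (\ref{wkb1}) and the first relation in (\ref{wkb2}).

(c) \emph{The time derivative.} The vector field $X=\partial_t+\nabla r$ annihilates $s$ and $\vartheta_1$. So, for an oscillating function $w$, we have $\partial_t(w^h)=(Xw)^h-\nabla r\cdot\nabla(w^h)$ and
\[
\|\partial_t(w^h)\|_{H^{-1}}\le\|(Xw)^h\|_{H^{-1}}+C\|w^h\|_{L^2}.
\]
It follows that $\partial_t(e_h-U_*^h)=O(h)$ in $H^{-1}$, uniformly in $t$. All harmonics of $XU_*$ have $k\ne0$, and integration by parts in $r$ shows that $\|(XU_*)^h\|_{H^{-1}}=O(h^2)$. It remains to apply (\ref{equi}) to $\Psi=U_*^2$.
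\end{proof}

If $p=1$, then $f'$ is a constant, which we denote by $c_1$.

\begin{lemma}\label{Ltube}
Let $\TT$ be an $S$-tube, and let $v\in\DS$ have support in $\TT^+$. If $p\ge3$, then $v$ is removable. If $p=1$, then $(\Box+c_1)v$ is removable.
\end{lemma}

\begin{proof}
Let $p\ge3$, and let $c_p$ be the leading coefficient of $f$. We first show that
\[
R=-c_pA^p\cos(\beta\rho+\alpha)
\]
is removable for any $A$ of the form (\ref{A}), any $\alpha\in\R$ and any rational $\beta>0$. Take $W_\nu$ from Lemma \ref{Lprofile}(i). By Taylor's formula,
\[
\av{f(\xi+AW_\nu)}=f(\xi)+\sum_{j=1}^p\frac{f^{(j)}(\xi)}{j!}A^j\av{W_\nu^j}.
\]
The coefficients of this polynomial in $\xi$ converge in $C^\infty(Q_S)$ to those of $f(\xi)-R$. Given $y\in C^\infty(Q_S)$, consider the equation
\[
\Box\bar y+\av{f(\bar y+AW_\nu)}=\N(y)-R
\]
with the initial data of $y$. The limit equation is $\N(\bar y)=\N(y)$, and the two equations coincide outside $\supp A$. By (P1) and (P2), for large $\nu$ there is a smooth solution $\bar y_\nu$, with $\bar y_\nu-y\in\DS$ and $\bar y_\nu\to y$ in $C^\infty(Q_S)$. Apply Lemma \ref{Lwkb} to $\bar y_\nu$ and $W_\nu$, and put $e=\bar y_\nu-y+e_h$. Then (\ref{wkb1}) is the second relation in (\ref{removable}). By (\ref{kappa}), (\ref{equi}) and (\ref{wkb2}),
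\[
\limsup_{h\to0}[e]_S\le[\bar y_\nu-y]_S+C\max_I\av{\kappa(|W_\nu|)^p}^{1/p}+C\max_I\av{W_\nu^2}^{1/2},
\]
with $C$ independent of $\nu$. The right-hand side tends to zero as $\nu\to\infty$ (recall that $2<p$). So $R$ is removable.

Since $p$ is odd, all real multiples of $R$ are obtained by rescaling $a$. If $b\in C_c^\infty(B)$, and $a\in C_c^\infty(B)$ equals $1$ on $\supp b$, then $(p\lambda)^{-1}((a+\lambda b)^p-a^p)\to b$ in $C^\infty$ as $\lambda\to0$. By Lemma \ref{Lclosed}, the functions
\begin{equation}\label{gen}
\chi^pJ^{-p/2}\,b(s,\vartheta)\cos(\beta\rho+\alpha),\qquad b\in C_c^\infty(B),\quad\beta\ge0,\quad\alpha\in\R,
\end{equation}
are all removable. Now extend $v$ to a function in $C_c^\infty(\TT^+)$. Write $J^{p/2}v$ in the coordinates $(s,\rho,\vartheta)$, extend it by zero, and expand it in a Fourier series in $\rho$ on an interval containing $I$ in its interior. The coefficients belong to $C_c^\infty(B)$, and the series converges in $C^\infty$. Multiplying it by $\chi^pJ^{-p/2}$ and using that $\chi=1$ on $\TT^+$, we see that $v$ is a limit of finite sums of the functions (\ref{gen}). Hence $v$ is removable.

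Let $p=1$. Take $v_0=A\rho^m$ and $W_\nu$ from Lemma \ref{Lprofile}(ii). Given $y$, apply Lemma \ref{Lwkb} to $\bar y=y-v_0$ and $W_\nu$, and put $e=e_h-v_0$. Since $f$ is affine and $\av{W_\nu}=0$, (\ref{wkb1}) says that $\N(y+e)-\N(y)+(\Box+c_1)v_0\in\US$. By (\ref{kappa}), (\ref{equi}) and (\ref{wkb2}),
\[
\limsup_{h\to0}[e]_S\le C\max_I\av{\kappa(|W_\nu-\rho^m|)},
\]
which tends to zero as $\nu\to\infty$. So $(\Box+c_1)v_0$ is removable. Expand $J^{1/2}v$ in a Fourier series as above, and then expand the trigonometric functions of $\rho$ in Taylor series. This shows that $v$ is a limit in $C^\infty(Q_S)$ of finite sums of functions of the form $v_0$. It remains to use Lemma \ref{Lclosed}.
\end{proof}

\begin{lemma}\label{Lgeom}
There is $\tau>0$ with the following property. If $S\in(0,T]$, $(t,x)\in\Omega$, $x\notin\omega$ and $S-\tau\le t\le S$, then $(t,x)\in\TT^+$ for some $S$-tube $\TT$.
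\end{lemma}

\begin{proof}
Choose $r_0>0$ so that the closed $4r_0$-neighborhood of $\omega_0$ lies in $\omega$. For $x\notin\omega$, let $\gamma$ be a unit speed geodesic from $\omega_0$ to $x$ of length $\ell=\dist(x,\omega_0)>4r_0$, continued beyond $x$. Put $o=\gamma(r_0)$. The reversed geodesic, issuing from $x$, is minimizing beyond $o$. Hence $o$ is not in the cut locus of $x$ and, by symmetry, $x$ is not in the cut locus of $o$. So the distance from $o$ to its cut point along $\gamma$ exceeds $\ell-r_0$. This distance depends continuously on $\dot\gamma(r_0)$ (for these facts see \cite[Chapter 13]{dC}), and the set of all pairs $(\dot\gamma(0),\ell)$ under consideration is compact. Therefore, it exceeds $\ell-r_0+2\tau$ for some $\tau>0$ independent of $x$ and $\gamma$.

Take polar coordinates centered at $o$ in which $\vartheta=0$ is the direction of $\gamma$, and put
\[
r_1=2r_0,\qquad r_2=\ell-r_0+2\tau,\qquad s_0=t-\ell+r_0 .
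\]
The axis of the tube consists of the points $(s_0+r,\gamma(r_0+r))$, $r_0\le r\le r_2$. It passes through $(t,x)$ at $r=\ell-r_0\in(r_1,r_2)$. Since $t>\sigma+\ell$, we have
\[
s_0+r>\sigma+r_0+r\ge\sigma+\dist(\gamma(r_0+r),\omega_0),
\]
so the axis lies in $\Omega$. Its part with $r\le r_1$ lies in $\R\times\omega$, and it ends at the time $t+2\tau>S$. The conditions (\ref{tube}) are open, so they hold if $B$ is small enough.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Th2}]
Consider the following statement.
\begin{itemize}
\item[$(*)_S$] For every $\delta>0$ there is $e\in\DS$ such that $[e]_S<\delta$ and $\N(Y+e)\in\US$.
\end{itemize}
The theorem follows from $(*)_T$ with $y=Y+e$ and $u=\N(y)$, since $\Phi(e)\le\kappa(|e|)^p$. For $S\le\sigma$, the statement holds with $e=0$. So it suffices to derive $(*)_S$ from $(*)_{S'}$ when $S'<S\le\min\{S'+\tau,T\}$.

Take $e'\in\mathcal D_{S'}$ with $[e']_{S'}<\delta/2$ and $u'=\N(Y+e')\in\mathcal U_{S'}$. Extend $e'$ and $u'$ to elements of $\DS$ and $\US$, respectively. Put $e_1(t,x)=e'(\psi(t),x)$, where $\psi$ is smooth, $\psi(t)=t$ on $[0,S']$, $0\le\psi'\le1$, and $\psi(S)$ is close to $S'$. Since $\psi(t)\le t$, we have $e_1\in\DS$. By continuity, $[e_1]_S<\delta/2$ if $\psi(S)-S'$ is small enough. The function
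\[
R=\N(Y+e_1)-u'
\]
belongs to $\DS$ and vanishes on $Q_{S'}$. It may be very large, but its size is irrelevant in what follows.

If $p\ge3$, put $v=R$. If $p=1$, let $v$ be the solution of $(\Box+c_1)v=R$ with zero initial data. In both cases $v\in\DS$, and $\supp v\subset\{S'\le t\le S\}$. By Lemma \ref{Lgeom}, this support is covered by $\Omega\cap(\R\times\omega)$ and finitely many sets $\TT^+$ belonging to $S$-tubes. Split $v$ by a subordinate partition of unity. Lemmas \ref{Lclosed} and \ref{Ltube} show that $R$ is removable. Applying (\ref{removable}) at $y=Y+e_1$, we find $e_2\in\DS$ such that $[e_2]_S<\delta/2$ and
\[
\N(Y+e_1+e_2)-u'=\N(Y+e_1+e_2)-\N(Y+e_1)+R\in\US .
\]
Thus $e=e_1+e_2$ satisfies $(*)_S$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Th1}]
Fix $z\in\ZZ_T^{av}(\ve)$. For a bounded measurable function $y$ on $Q$, let $z^y$ be the corresponding solution of (\ref{slow}). By Gronwall's lemma,
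\[
\max_t\|z^y(t)-z(t)\|_{L^1}\le e^{LT}\mathcal E(y),\qquad
\mathcal E(y):=\max_t\Big\|\int_0^t\big(g(y,z)-\partial_tz\big)\,dt'\Big\|_{L^1}.
\]
So we have to make $\mathcal E(y)$ arbitrarily small with an admissible pair. We do this in three steps, the first of which is the usual chattering argument.

(a) Let $\delta>0$. Enumerate all finite collections $(\xi_i,\lambda_i)$ of rational numbers with $\lambda_i>0$ and $\sum_i\lambda_i=1$. By (\ref{DI}), at almost every point of $D$ one of them satisfies
\[
\Big|\partial_tz-\sum_i\lambda_ig(\xi_i,z)\Big|<\delta .
\]
Let $D_j$ be the measurable subset of $D$ on which the $j$th collection is the first to do so. Choose $j_0$ such that the integral of $|\partial_tz|+|g(0,z)|$ over $D'=\bigcup_{j>j_0}D_j$ is less than $\delta$. For the $j$th collection, let $\Xi_j$ be a $1$-periodic step function taking the values $\xi_i$ on consecutive intervals of lengths $\lambda_i$. Put $Y_\nu=y^0$ outside $D$, $Y_\nu=0$ on $D'$, and $Y_\nu(t,x)=\Xi_j(\nu t)$ on $D_j$ for $j\le j_0$. The Riemann--Lebesgue lemma for periodic factors, applied to the $L^1(M)$-valued integrable functions $\mathbf 1_{D_j}g(\xi_i,z)$ of $t$, gives
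\[
\limsup_{\nu\to\infty}\mathcal E(Y_\nu)\le\delta\,(T\,{\rm vol}(M)+1).
\]

(b) For fixed $\nu$, the function $Y_\nu$ is bounded and equals $y^0$ outside the relatively open set $D$. So it is the limit almost everywhere of a uniformly bounded sequence of reference trajectories. By dominated convergence, the values of $\mathcal E$ converge as well. Hence $\mathcal E(Y)$ can be made arbitrarily small with a reference trajectory $Y$.

(c) For such a $Y$, put
\[
\Phi(\xi)=\min\{|\xi|,1\}+\max_{|\xi'|\le\max|Y|}|g(\xi'+\xi,0)-g(\xi',0)| .
\]
By (A2), Theorem \ref{Th2} applies to this function. It yields admissible pairs $(u_k,y_k)$ such that $y_k\to Y$ in measure and $g(y_k,0)\to g(Y,0)$ in $L^1(Q)$. The differences $g(y_k,z)-g(y_k,0)$ converge in measure to $g(Y,z)-g(Y,0)$ and are dominated by $L|z|$. Therefore $g(y_k,z)\to g(Y,z)$ in $L^1(Q)$, and $\mathcal E(y_k)\to\mathcal E(Y)$.
\end{proof}

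\begin{proof}[Proof of Lemma \ref{Lprofile}]
(i) Choose positive integers $k,l$ with $2l^2/k=\beta$. For $0<\mu\le1$, consider the profile
\[
w_\mu=\cos\Big(k\theta+\frac{\beta\rho+\alpha}2\Big)\cos l\eta+\mu\cos2k\theta .
\]
The mean $\av{w_\mu^p}$ is a polynomial in $\mu$ with coefficients smooth in $\rho$. Its constant term vanishes because $p$ is odd. Computing the linear term, we find that
\[
\av{w_\mu^p}=c\mu\cos(\beta\rho+\alpha)+O(\mu^2)\ \text{ in }C^\infty(I),\qquad
c=\frac p{4^{p-1}}\binom{p-1}{(p-1)/2}\binom{p-1}{(p-3)/2}>0 .
\]

For fixed $\mu$, there is a real trigonometric polynomial $b(\theta)$ such that $\av{b^p}=(c\mu)^{-1}$, while $\av{|b|^j}$, $1\le j<p$, and $\av{\kappa(2|b|)^p}$ are as small as we wish. Indeed, take a function equal to $\lambda$ on a fraction $(c\mu\lambda^p)^{-1}$ of the circle and to zero elsewhere. For large $\lambda$ it has these properties, because $\kappa(2\lambda)=o(\lambda)$. Then replace it with one of its Fej\'er means of high order, multiplied by a constant close to $1$.

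For an integer $K$ with $K^2>p\deg b$, put $\widetilde W=b(\theta)\,w_\mu(\rho,K^2\theta,K\eta)$. Comparing the frequencies in $\theta$, we see that
\[
\av{\widetilde W^j}=\av{b^j}\av{w_\mu^j},\qquad 1\le j\le p .
\]
The function $\widetilde W$ is a finite linear combination, with coefficients independent of $K$, of the functions
\[
\exp\Big(i\Big[(k'K^2+j')\theta+l'K\eta+\frac{l'^2}{k'}\rho\Big]\Big),\qquad k'\ne0,\quad|j'|\le\deg b .
\]
In each of them, replace $l'^2/k'$ with $l'^2K^2/(k'K^2+j')$. The result is a profile $W$. The difference $W-\widetilde W$ and each of its derivatives in $\rho$ are $O(K^{-2})$ uniformly for $\rho\in I$ and all $(\theta,\eta)$, while $\widetilde W$ and its derivatives in $\rho$ are bounded uniformly in $K$. Consequently,
\[
\av{W^j}=\av{b^j}\av{w_\mu^j}+O(K^{-2})\ \text{ in }C^\infty(I),\qquad |W|\le2|b|+O(K^{-2}).
\]
The required sequence is obtained by choosing first $\mu$, then $b$, and then $K$.

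(ii) We begin with the following claim. For any integer $m\ge0$ and any $\ell,\delta>0$, there is a smooth nondecreasing function $H$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[\ell,\infty)$, such that
\[
\int_\R\kappa(|H^{(j)}|)<\delta,\qquad 1\le j\le m .
\]
For $m=0$ there is nothing to prove. Assume the claim for $m$, and choose $0<\lambda\le\min\{1,\ell/2\}$ with $2\lambda\kappa(1/\lambda)<\delta$. Let $H_0$ be the function corresponding to $(m,\lambda,\lambda\delta/2)$, and put $H(\theta)=\lambda^{-1}\int_{\theta-\lambda}^\theta H_0$. Then $0\le H'\le1/\lambda$ and $\supp H'\subset[0,2\lambda]$, so $\int\kappa(H')<\delta$. For $1\le j\le m$, (\ref{kappa}) gives
\[
\int\kappa(|H^{(j+1)}|)\le2\lambda^{-1}\int\kappa(|H_0^{(j)}|)<\delta .
\]
This proves the claim for $m+1$.

With $\ell=2\pi$, the function $\theta-2\pi H(\theta)$ extends from $[0,2\pi]$ to a smooth periodic function bounded by $2\pi$. Subtract its mean and approximate the result in $C^{m+1}$. We obtain real trigonometric polynomials $P$ with zero mean such that $|P|\le5\pi$ and the quantity
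\[
\delta_P:=\av{\kappa(|P'-1|)}+\sum_{j=2}^{m+1}\av{\kappa(|P^{(j)}|)}
\]
is arbitrarily small. Taking the derivative of one of them, we also get a trigonometric polynomial $\Theta(\eta)$ with zero mean and with $\av{\kappa(|\Theta-1|)}$ arbitrarily small.

For a positive integer $K$, put
\[
W=\sum_{j=0}^\infty\frac{m!}{j!}\,\rho^jK^{m-j}P^{(m+1-j)}(K\theta)\,\Theta^{(2j-2m)}(\eta),
\]
where derivatives of negative order are the primitives with zero mean. The series involves finitely many harmonics in $(\theta,\eta)$, all with $k\ne0$, and for each of them it is an exponential series in $\rho$. Termwise differentiation shows that $W$ satisfies (\ref{assoc}). So $W$ is a profile.

For $i\ge0$ we have $|P^{(-i)}|\le5\pi(2\pi)^i$ and $|\Theta^{(i)}|\le(\deg\Theta)^i\max|\Theta|$. Hence the terms with $j>m$ add up to at most $C_\Theta/K$ for $\rho\in I$, with $C_\Theta$ independent of $P$ and $K$. The term with $j=m$ equals
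\[
\rho^m+\rho^m(\Theta(\eta)-1)+\rho^m(P'(K\theta)-1)\Theta(\eta),
\]
and each term with $j<m$ contains a derivative of $P$ of order between $2$ and $m+1$. By (\ref{kappa}),
\[
\max_I\av{\kappa(|W-\rho^m|)}\le C\av{\kappa(|\Theta-1|)}+\kappa(C_\Theta/K)+C_{\Theta,K}\,\delta_P ,
\]
where $C$ depends only on $m$ and $I$, and $C_{\Theta,K}$ does not depend on $P$. The right-hand side is made arbitrarily small by choosing first $\Theta$, then $K$, and then $P$.
\end{proof}

\end{document}
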